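# THE SMOOTHNESS OF THE ENDPOINT MAP FOR SYSTEMS DRIVEN BY QUASILINEAR PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

We study the map $x(0)\mapsto x(b)$ on $L^2$ for the Dirichlet problem $x_t=\operatorname{div}a(Dx)$ in a smooth bounded domain, where $a$ is smooth and strongly monotone with bounded first and second derivatives. This map always has a Hölder continuous derivative, but unless $a$ is affine there is a $\beta<1$ such that it is of class $C^{1,\beta}$ on no ball. At compactly supported Lipschitz states with gradient of bounded variation the derivative is Hölder with exponent $1/3$, and in each dimension this is the best exponent valid for all such $a$. An application to a control problem with insufficient data is given.

AMS No.: 49K20, 35K59, 35B30

KEYWORDS: endpoint map, insufficient data, adjoint equation, self-similar front, anomalous exponent

## 1. INTRODUCTION

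Papageorgiou [17], continuing the work of Lions [13] on systems with insufficient data, considered control problems in an evolution triple $(X,H,X^*)$ in which $(x(0),x(b))$ is only required to lie in a subset of $H\times H$. The initial state is then a decision variable, measured in the norm of $H$. The dynamics are handled by Lyusternik's theorem, under the hypothesis that the operator is continuously Fréchet differentiable from $X$ into $X^*$. The model is $x_t=\operatorname{div}a(t,z,Dx,u)$. For this model the hypothesis is severe: when $a$ depends on $Dx$ alone, it forces $a$ to be affine (Remark (1) in Section 4). The endpoint constraints, however, involve only the map $S_b:x(0)\mapsto x(b)$. We ask how smooth this map is on $H=L^2$.

In stronger norms quasilinear parabolic problems depend smoothly on their data. See Lunardi [15], Amann [1] and Griepentrog–Recke [8], and also Koch–Lamm [10] for Lipschitz data under a smallness condition. Optimality conditions for quasilinear equations can be found in Casas–Fernández–Yong [5] and Bonifacius–Neitzel [4]. Since $S_b$ is a smoothing contraction, one might expect it to be smooth on $L^2$ too. For smooth strongly monotone $a=a(Dx)$ with $a'$ and $a''$ bounded, we prove the following in every dimension.

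(i) $S_b$ is of class $C^{1,\alpha}$ on $L^2$ for some $\alpha>0$ (Theorem 3.1, which also allows controls).

(ii) If $a$ is not affine, then for some $\beta<1$ the map $S_b$ is of class $C^{1,\beta}$ on no ball of $L^2$ (Theorem 4.4).

(iii) At compactly supported Lipschitz states with gradient of bounded variation, $S_b'$ is Hölder with exponent $1/3$, whatever the ellipticity ratio (Theorem 3.4). No larger exponent serves for all $a$ (Theorem 4.5).

Statement (i) uses the familiar device of closing a norm gap by higher integrability (compare Wachsmuth [18]). The main results are (ii) and (iii), for which we know no precedent.

The loss of smoothness comes from a single corner in the initial state. The corner opens into a self-similar front, around which the linearized equation has an anomalous exponent, of the kind known for Barenblatt's equation [9]. Such fronts are studied by Gallay–Mielke [7], who also discuss the spectrum of the linearization, and by Mielke–Schindler [16]. We show that every nonaffine $a$ in our class has a front with an anomalous exponent, and that this exponent limits the smoothness of $S_b$.

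## 2. PRELIMINARIES

Let $T=[0,b]$ and let $Z\subseteq\mathbb R^N$, $N\ge1$, be a bounded domain with $C^\infty$ boundary $\Gamma$. Put
$$Q=(0,b)\times Z,\qquad Q_1=(0,b/2)\times Z,\qquad Q_2=(b/2,b)\times Z.$$
We use $X=H^1_0(Z)$, $H=L^2(Z)$ and $W(T)=\{x\in L^2(X):x_t\in L^2(X^*)\}$. The norm of $L^r(Z)$ is $|\cdot|_r$, the inner product of $H$ is $(\cdot,\cdot)$, and $D$ is the gradient in $z$.

Fix $0<\theta\le\Lambda$. A measurable matrix field $B$ is *elliptic* if $|B|\le\Lambda$ and $B\eta\cdot\eta\ge\theta|\eta|^2$. A map $\Psi$ on $H$ is *$\beta$-Hölder at* $x_0$ if $\|\Psi(\tilde x_0)-\Psi(x_0)\|=O(|\tilde x_0-x_0|_2^\beta)$ as $\tilde x_0\to x_0$.

We use two sets of hypotheses. The second is a special case of the first.

**H(a):** *$a:Q\times\mathbb R^N\times\mathbb R\to\mathbb R^N$ satisfies*

(a) *$a(\cdot,\cdot,\xi,u)$ is measurable and $a(\cdot,\cdot,0,0)\in L^2(Q)$;*

(b) *$a(t,z,\cdot,\cdot)$ is $C^1$, and $a_\xi,a_u$ are bounded by $\Lambda$ and Lipschitz in $(\xi,u)$, uniformly in $(t,z)$;*

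(c) *$a_\xi\,\eta\cdot\eta\ge\theta|\eta|^2$.*

**H(a)₁:** *$a\in C^\infty(\mathbb R^N,\mathbb R^N)$, $a'$ is elliptic and $a''$ is bounded.*

The following facts are classical. In all of them $B$ is elliptic.

**(F1)** [19, Chapters 23, 30]. For $f\in L^2(X^*)$ and $h_0\in H$, the problem $h_t-\operatorname{div}(BDh)=f$, $h(0)=h_0$ has a unique solution in $W(T)$, which obeys the energy estimate. Under H(a), for $x_0\in H$ and $u\in L^2(Q)$, there is a unique $x\in W(T)$ with
$$x_t=\operatorname{div}a(t,z,Dx,u),\qquad x(0)=x_0.\tag{1}$$

**(F2)** (Meyers' estimate; [2, Chapter 2], [6].) There are $q>2$ and $C$, depending only on $Z,b,\theta,\Lambda$, such that $\|Dh\|_{L^q(Q)}\le C\|f\|_{L^q(T,W^{-1,q})}$ when $h_0=0$. We take $q$ so close to $2$ that $H\subseteq W^{-1,q}(Z)$.

**(F3)** (De Giorgi–Nash and Schauder estimates; [11], [12].) Let $O$ be open, and let $h$ be a weak solution of $h_t=\operatorname{div}(BDh)$ in $(t_1,t_2]\times(Z\cap O)$ vanishing on $\Gamma\cap O$. On compact subsets of $(t_1,t_2]\times(\bar Z\cap O)$, the $L^2$ norm of $h$ controls its parabolic $C^\gamma$ norm, for some $\gamma\in(0,1)$. It controls $\sup|Dh|$ if $B$ is Hölder continuous, and all $C^k$ norms if $B$ is smooth. The constants depend on $B$ only through $\theta$, $\Lambda$ and the corresponding norms.

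**(F4)** [11], [12]. Under H(a)₁, a weak solution of $x_t=\operatorname{div}a(Dx)$ in the same situation is $C^\infty$ on those compact sets. The bounds are uniform for solutions bounded in $L^2$.

**(F5)** (Backward uniqueness; [14].) If $B\in C^1([\tau,b]\times\bar Z)$ and $h\in W([\tau,b])$ solves $h_t=\operatorname{div}(BDh)$ with $h(b)=0$, then $h=0$. (The skew part of $B$ contributes only a first order term.)

Under H(a)₁ we write $S_tx_0=x(t)$ for $t\ge0$. This is a semigroup of contractions of $H$.

Finally, $\mathcal K$ denotes the set of Lipschitz functions with compact support in $Z$ whose gradient has bounded variation. It contains the compactly supported, continuous, piecewise affine functions.

## 3. DIFFERENTIABILITY OF THE ENDPOINT MAP

Along a solution $(x,u)$ of (1) set $B=a_\xi(t,z,Dx,u)$ and $d=a_u(t,z,Dx,u)$. The linearized and adjoint equations are
$$h_t=\operatorname{div}(BDh+dv),\qquad h(0)=h_0,\tag{2}$$
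$$-p_t=\operatorname{div}(B^{\mathsf T}Dp),\qquad p(b)=\ell\in H.\tag{3}$$

**THEOREM 3.1** *If H(a) holds, then $(x_0,u)\mapsto x(b)$ is Fréchet differentiable from $H\times L^q(Q)$ into $H$. Its derivative is the map $(h_0,v)\mapsto h(b)$ given by (2), and is globally Hölder continuous with exponent $\alpha=1-2/q$.*

*Proof* Write $\|(h_0,v)\|=|h_0|_2+\|v\|_{L^q(Q)}$. Apply (F1) to $h$ and $p$, and (F2) to $th$ and $(b-t)p$. For every elliptic $B$ and every $d$ with $|d|\le\Lambda$ we obtain
$$\|Dh\|_{L^2(Q)}+\|Dh\|_{L^q(Q_2)}\le C\|(h_0,v)\|,\qquad \|Dp\|_{L^2(Q)}+\|Dp\|_{L^q(Q_1)}\le C|\ell|_2.\tag{4}$$
Let $\hat h$ solve (2) with the same data and other such coefficients $\hat B,\hat d$. Integration by parts gives
$$(\ell,\hat h(b)-h(b))=-\int_Q Dp\cdot\big[(\hat B-B)D\hat h+(\hat d-d)v\big].\tag{5}$$

Let $(\tilde x,\tilde u)$ be a second solution of (1) and put $\varepsilon=\|(\tilde x_0-x_0,\tilde u-u)\|$. We make two choices of $(\hat B,\hat d)$. The first is the average of $(a_\xi,a_u)$ over the segment from $(Dx,u)$ to $(D\tilde x,\tilde u)$. The second is the value of $(a_\xi,a_u)$ at $(D\tilde x,\tilde u)$.

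With the first choice and the data $(\tilde x_0-x_0,\tilde u-u)$ we have $\hat h=\tilde x-x$, so $\|D\tilde x-Dx\|_{L^2(Q)}\le C\varepsilon$. With either choice,
$$\Delta:=|\hat B-B|+|\hat d-d|\le C\min\{1,|D\tilde x-Dx|+|\tilde u-u|\}.$$
Hence
$$\|\Delta\|_{L^r(Q)}\le C\varepsilon^{2/r}\qquad(2\le r<\infty).\tag{6}$$
Apply Hölder's inequality to (5) with exponents $2$, $q$, $2/\alpha$, separately on $Q_1$ and $Q_2$. By (4) and (6),
$$|\hat h(b)-h(b)|_2\le C\varepsilon^\alpha\|(h_0,v)\|.$$
The first choice gives differentiability, with remainder $O(\varepsilon^{1+\alpha})$. The second gives the Hölder continuity of the derivative. *Q.E.D.*

Thus the triples $(x(0),u,x(b))$ form a $C^1$ manifold whose tangent space is described by (2). From now on we assume H(a)₁. Then $B=a'(Dx)$, $\|S_b'(x_0)\|\le1$ and $S_b'(x_0)^*\ell=p(0)$. Constants may depend on $x_0$.

**PROPOSITION 3.2** *If H(a)₁ holds and $x_0\in\mathcal K$, then $x$ is smooth on $[0,\infty)\times(\bar Z\setminus\operatorname{supp}x_0)$, $Dx$ is bounded on $Q$, and for small $t>0$*
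$$|x(t)-x_0|_2\le Ct^{3/4},\qquad \int_t^{2t}|D^2x(s)|_2^2\,ds\le Ct^{1/2}.\tag{7}$$

*Proof* Off $\operatorname{supp}x_0$, the extension of $x$ by zero to $t<0$ is a weak solution. So (F4) gives the first assertion.

Take a smooth open set $Z'$ with $\operatorname{supp}x_0\subseteq Z'\Subset Z$. In $Z'$ the spatial difference quotients of $x$ solve equations $v_t=\operatorname{div}(\hat BDv)$ with $\hat B$ elliptic. Their initial and lateral values are uniformly bounded, so the maximum principle bounds $Dx$.

Fix a small $t$, and let $\phi$ be the mollification of $x_0$ at scale $r=\sqrt t$ by an even kernel. Since $x_0\in\mathcal K$,
$$|x_0-\phi|_\infty\le Cr,\quad |x_0-\phi|_1\le Cr^2,\quad |D^2\phi|_\infty\le C/r,\quad |D^2\phi|_1\le C.$$
Therefore $|x_0-\phi|_2\le Ct^{3/4}$ and $|D^2\phi|_2\le Ct^{-1/4}$. By monotonicity, $w=x-\phi$ satisfies
$$\tfrac12\tfrac{d}{ds}|w|_2^2+\theta|Dw|_2^2\le|\operatorname{div}a(D\phi)|_2|w|_2\le Ct^{-1/4}|w|_2.$$
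It follows that $\sup_{s\le t}|w(s)|_2\le Ct^{3/4}$, which gives the first bound in (7). It also follows that $\int_0^t|Dw|_2^2\le Ct^{3/2}$. Choose $\tau\in(t/2,t)$ with $|Dw(\tau)|_2^2\le Ct^{1/2}$.

Each $v=\partial_kx$ solves $v_t=\operatorname{div}(BDv)$. Multiply by $\partial_kw$, integrate by parts and sum over $k$. The integrals over $\Gamma$ are bounded by the first assertion, so
$$\tfrac{d}{ds}|Dw|_2^2+\theta|D^2x|_2^2\le C|D^2\phi|_2^2+C\le Ct^{-1/2}.$$
Integration from $\tau$ to $2t$ gives the second bound in (7). *Q.E.D.*

**PROPOSITION 3.3** *If H(a)₁ holds and $x_0\in\mathcal K$, then the solution of (3) satisfies $\|Dp\|_{L^3(Q_1)}\le C|\ell|_2$.*

*Proof* Let $|\ell|_2\le1$. By (F3), (F4) and Proposition 3.2, $p$ is bounded in the parabolic space $C^\gamma(\bar Q_1)$. Moreover, its derivatives on $Q_1$ are bounded near $\Gamma$ and away from $t=0$.

Let $t$ be small and let $z$ lie outside a fixed neighborhood of $\Gamma$. The functions $\partial_kx$ are bounded solutions of $v_t=\operatorname{div}(BDv)$ for positive times. So, after parabolic rescaling of $[t,2t]\times\{|\tilde z-z|\le\sqrt t\}$ to unit size, (F3) makes $B$ uniformly Hölder continuous. The gradient estimate in (F3), applied to $p-p(t,z)$, then gives $|Dp(t,z)|\le Ct^{-1/2}t^{\gamma/2}$. Thus
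$$P:=(1+|Dp|^2)^{1/2}\le Ct^{-(1-\gamma)/2}\quad\text{on }Q_1.$$
Fix $m\in(1,2)$ with $m(1-\gamma)<1$. Summing (7) over dyadic time intervals, we get
$$\int_{Q_1}P^m|D^2x|^2\le C.\tag{8}$$

Let $\Phi(\eta)=(1+|\eta|^2)^{m/2}$. Since $m>1$, all eigenvalues of $\Phi''(Dp)$ are comparable to $P^{m-2}$. Differentiate (3) in $z_k$, multiply by $\Phi_k(Dp)$ and integrate by parts. The boundary terms are again bounded, and so
$$\begin{aligned}\frac d{dt}\int_ZP^m&=\sum_{k,l}\int_Z\Phi_{kl}(Dp)\,D\partial_lp\cdot\big(B^{\mathsf T}D\partial_kp+(\partial_kB^{\mathsf T})Dp\big)+O(1)\\&\ge c\int_ZP^{m-2}|D^2p|^2-C\int_ZP^m|D^2x|^2-C.\end{aligned}$$
For the last step we diagonalized $\Phi''$ in the first term, and used $|DB|\le C|D^2x|$ and Young's inequality in the second. Integrate over $(\tau,b/2)$ and let $\tau\downarrow0$. By (8),
$$\int_{Q_1}P^{m-2}|D^2p|^2\le C.$$

Finally, $p$ is bounded and vanishes on $\Gamma$. Hence
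$$\int_ZP^m|Dp|^2=-\int_Zp\operatorname{div}(P^mDp)\le C\Big(\int_ZP^{m+2}\Big)^{1/2}\Big(\int_ZP^{m-2}|D^2p|^2\Big)^{1/2}.$$
Since $P^{m+2}\le2P^m|Dp|^2+C$, we conclude that $\int_{Q_1}P^{m+2}\le C$. As $m+2>3$, the proposition follows. *Q.E.D.*

**THEOREM 3.4** *If H(a)₁ holds and $x_0\in\mathcal K$, then there is a constant $C$ such that*
$$\|S_b'(\tilde x_0)-S_b'(x_0)\|_{\mathcal L(H)}\le C|\tilde x_0-x_0|_2^{1/3}\quad\text{for every }\tilde x_0\in H.$$

*Proof* We may assume $\varepsilon=|\tilde x_0-x_0|_2\le1$. Use (5) with $\hat B=a'(D\tilde x)$. By (6), $\|\hat B-B\|_{L^6(Q)}\le C\varepsilon^{1/3}$.

On $Q_1$ estimate $Dp$ in $L^3$ by Proposition 3.3, and $D\hat h$ in $L^2$. On $Q_2$ estimate $Dp$ in $L^2$ and use $\|D\hat h\|_{L^3(Q_2)}\le C|h_0|_2$. This last bound is uniform for $\varepsilon\le1$, by (F4) and (F3). *Q.E.D.*

## 4. LOSS OF SMOOTHNESS

Fix $\xi\in\mathbb R^N$ and a unit vector $n$, and let $g(s)=n\cdot a(\xi+sn)$. Then $\theta\le g'\le\Lambda$. By a *front* of $a$ we mean such a pair $(\xi,n)$ together with a solution on $\mathbb R$ of
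$$V'=\frac E\sigma,\qquad E'=-\frac{yE}{2\sigma},\qquad \sigma=g'(V),\qquad V(0)=0,\quad E(0)>0.\tag{9}$$
There is a solution for each value of $E(0)$, and it satisfies
$$0<E(y)\le E(0)e^{-y^2/4\Lambda},\qquad |V|\le E(0)\sqrt{\pi\Lambda}/\theta.$$
By induction $E$ and $V'$ belong to the Schwartz class $\mathcal S$. In particular all derivatives of $\sigma$ are bounded.

Let $\mathcal V=\{K\in H^1_{\rm loc}(\mathbb R):\int(K^2+K'^2)/E<\infty\}$. The *exponent* of the front is
$$\nu=\inf_{0\ne K\in\mathcal V}\ \int\frac{K'^2}{E}\,dy\Big/\int\frac{K^2}{\sigma E}\,dy.\tag{10}$$
It equals $1/2$ when $\sigma$ is constant. We also write $L_\mu K=(\sigma K')'+\frac y2K'+\mu K$.

**PROPOSITION 4.1** *For every front, $\nu>0$ and there is $G\in\mathcal S$ with $G\ge0$, $G\not\equiv0$ and*
$$\sigma G''+\tfrac y2G'+\nu G=0,\qquad\text{hence}\qquad L_{\nu+1/2}\,G'=0.\tag{11}$$
*If $\nu<1/2$, $R\in\mathcal S$ and $|R|\le C(1+|y|)(|G|+|G'|)$, then $L_\nu K=R$ has a solution $K\in\mathcal S$.*

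*Proof* For $K\in C_c^\infty(\mathbb R)$, which is dense in $\mathcal V$, integration by parts gives
$$\int\frac{(\sigma K'+yK/2)^2}{\sigma E}=\int\frac{\sigma K'^2}E-\frac12\int\frac{K^2}E.$$
Consequently, on $\mathcal V$,
$$\int\frac{K^2}E\le2\int\frac{\sigma K'^2}E,\qquad\int\frac{y^2K^2}E\le C\int\frac{K'^2}E.\tag{12}$$
So $\nu>0$, the embedding $\mathcal V\subseteq L^2(dy/E)$ is compact, and (10) has a minimizer $G\ge0$. Its Euler equation is (11).

The weak form of $L_\nu K=R$ is
$$\int(\sigma K'\varphi'-\nu K\varphi)/E=-\int R\varphi/E\qquad(\varphi\in\mathcal V).$$
By (12) the left side is coercive when $\nu<1/2$, and the right side is continuous in $\varphi$. The Lax–Milgram theorem gives a solution.

The functions $G,G',K,K'$ are square integrable with every polynomial weight. By the differential equations, so are all higher derivatives. Hence $G,K\in\mathcal S$. *Q.E.D.*

**PROPOSITION 4.2** *If H(a)₁ holds and $a$ is not affine, then $a$ has a front with $\nu<1/2$.*

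*Proof* Suppose first that $g$ is affine for every $(\xi,n)$. Then the forms $e_\xi(\eta)=a'(\xi)\eta\cdot\eta$ satisfy $e_{\xi+\eta}(\eta)=e_\xi(\eta)$. Since $a'$ is bounded, as $s\to\infty$,
$$e_\xi(n-\xi/s)=e_{sn}(n-\xi/s)=e_{sn}(n)+O(1/s)=e_0(n)+O(1/s).$$
So the symmetric part of $a'$ is constant. Then $\partial_k\partial_ia_j$ is symmetric in $(k,i)$ and skew in $(i,j)$, and therefore zero. This contradicts the hypothesis.

Choose $(\xi,n)$ with $g$ not affine. The function $\omega=(g')^{-1/2}$ is bounded and nonconstant on $\mathbb R$, so it is not convex. After moving $\xi$ along $n$ we have $\omega''(0)<0$. Take $E(0)$ so small that $\omega''<0$ on the range of $V$.

We test (10) with $K=E\sqrt\sigma\in\mathcal V$. Put $r=g''/g'$, so that $\sigma'=E\,r(V)$. By (9),
$$\frac{K'^2}E=\frac{\sigma E'^2}E+E'\sigma'+\frac{E\sigma'^2}{4\sigma}=-\frac y2E'+EE'\,r(V)+\frac14E^2V'\,r(V)^2.$$
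Integrate the first two terms by parts, and use $K^2/(\sigma E)=E$ and $\omega''/\omega=r^2/4-r'/2$. The result is
$$\int\frac{K'^2}E-\frac12\int\frac{K^2}{\sigma E}=\int E^2V'\,\frac{\omega''}{\omega}(V)\,dy<0.\tag{13}$$
*Q.E.D.*

The next proposition transfers the exponent of a front to the endpoint map. The perturbations of $x_0$ that we use are the points $S_sx_0$ of its own trajectory.

**PROPOSITION 4.3** *Let H(a)₁ hold and let $a$ have a front with $\nu<1/2$. Then there is a countable set $\mathcal D\subseteq\mathcal K$, dense in $H$, with the following property. For each $x_0\in\mathcal D$ there is $h_*\in H\setminus\{0\}$ such that*
$$\limsup_{s\downarrow0}\ s^{-\nu-1/4}\,\big|S_b'(S_sx_0)^*\ell-S_b'(x_0)^*\ell\big|_2>0\quad\text{whenever }(\ell,h_*)\ne0.\tag{14}$$
*In particular, if $\beta>(1+4\nu)/3$, then $S_b'$ is $\beta$-Hölder at no point of $\mathcal D$.*

*Proof* After a rigid motion we may assume $0\in Z$ and $n=e_N$. Write $z=(z',z_N)$ and $y=z_N/\sqrt t$.

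*Step 1: states with a corner.* Let $F=yV+2E$. By (9), $F'=V$. The function
$$\bar x(t,z)=\xi\cdot z+\sqrt t\,F(y)$$
satisfies $\bar x_t=E(y)/\sqrt t=\operatorname{div}a(D\bar x)$. Its initial value is $\bar x_0=\xi\cdot z+V(\pm\infty)z_N$ for $\pm z_N\ge0$.

The elements of $\mathcal K$ that coincide with $\bar x_0$ near the origin are dense in $H$. Indeed, one can add to any $\phi\in C_c^\infty(Z\setminus\{0\})$ the product of $\bar x_0$ and a cutoff function with small support. Let $\mathcal D$ be a countable dense set of such elements.

Fix $x_0\in\mathcal D$, with $x_0=\bar x_0$ on a ball $\{|z|<2r_0\}\Subset Z$. Put $B=a'(Dx)$ and $\bar B(y)=a'(\xi+V(y)e_N)$, so that $\bar B_{NN}=\sigma$.

In this ball $w=x-\bar x$ solves a linear equation $w_t=\operatorname{div}(\hat BDw)$, with $\hat B$ elliptic and $w(0)=0$. For concentric balls $O'\Subset O$ inside it, Caccioppoli's inequality gives
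$$\sup_{s\le t}\int_{O'}w(s)^2+\int_0^t\!\!\int_{O'}|Dw|^2\le Ct\,\sup_{s\le t}\int_Ow(s)^2.$$
Iterating over nested balls and using $|B-\bar B|\le C|Dw|$, we get
$$\int_0^b\!\!\int_{|z|<r_0}t^{-k}|B-\bar B|^2\,dz\,dt<\infty\quad\text{for every }k.\tag{15}$$

*Step 2: a singular solution of the linearized equation.* Choose a smooth cutoff function $\zeta(z)=\psi(z')\chi(z_N)$, supported in $\{|z|<r_0\}$ and equal to $1$ near the origin. Below, the indices $i,j$ run from $1$ to $N-1$. If $N=1$, the sums are empty and $\psi=1$.

Set $M_iK=(\bar B_{Ni}K)'+\bar B_{iN}K'$. For smooth $\varphi(z')$ and $K(y)$, direct differentiation gives
$$\begin{aligned}\big(\operatorname{div}\bar BD-\partial_t\big)\big(\varphi\,t^{-\mu}K\big)={}&\varphi\,t^{-\mu-1}L_\mu K+t^{-\mu-1/2}\sum_i\partial_i\varphi\,M_iK\\&+t^{-\mu}\sum_{i,j}\partial_i\partial_j\varphi\,\bar B_{ij}K.\end{aligned}\tag{16}$$
By (11) and Proposition 4.1 there are $G_i\in\mathcal S$ with $L_\nu G_i=-M_iG'$. Define
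$$\bar h=\chi\Big(\psi\,t^{-\nu-1/2}G'(y)+t^{-\nu}\sum_i\partial_i\psi\,G_i(y)\Big).$$
When (16) is applied to $\bar h$, the term of order $t^{-\nu-3/2}$ vanishes by (11), and the terms of order $t^{-\nu-1}$ cancel. The terms containing derivatives of $\chi$ are $O(t^k)$ for every $k$. Hence $f=\operatorname{div}(\bar BD\bar h)-\bar h_t$ satisfies
$$|f|\le Ct^{-\nu-1/2}(1+y^2)^{-1}.$$
For $v\in X$, extended by zero, we have $\int|v(z',z_N)|\,dz'\le|Dv|_1$ for almost every $z_N$. Therefore $\|f(t)\|_{X^*}\le Ct^{-\nu}$, and $f\in L^2(X^*)$ because $\nu<1/2$.

Also $|D\bar h|\le Ct^{-\nu-1}$, so (15) gives $(B-\bar B)D\bar h\in L^2(Q)$. Thus $\operatorname{div}(BD\bar h)-\bar h_t\in L^2(X^*)$. By (F1) there is $\rho\in W(T)$ with $\rho(0)=0$ such that $h=\bar h+\rho$ solves $h_t=\operatorname{div}(BDh)$ for $0<t\le b$.

As $t\downarrow0$ we have $|h(t)|_2\ge ct^{-\nu-1/4}$ with $c>0$. By (F4) and (F5), $h_*:=h(b)\ne0$.

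*Step 3: the adjoint state is singular at $t=0$.* Let $(\ell,h_*)\ne0$, and normalize so that $(\ell,h_*)=1$. Let $p$ solve (3). Then $(p(t),h(t))=1$ for all $t\in(0,b]$, and $p$ is bounded on $Q_1$ by (F3).

For $K\in\mathcal S$ write $[K]_s=\zeta(z)K(z_N/\sqrt s)$. Then $|[K]_s|_2\le Cs^{1/4}$. The terms of $\bar h$ containing the $G_i$ have $L^1$ norm $O(t^{1/2-\nu})$, and $\rho(t)\to0$ in $H$. It follows that
$$(p(s),[G']_s)=(1+o(1))\,s^{\nu+1/2}\qquad(s\downarrow0).$$

We claim that
$$\limsup_{s\downarrow0}s^{-\nu-1/4}|p(s)-p(0)|_2>0.\tag{17}$$
Suppose instead that $|p(s)-p(0)|_2=o(s^{\nu+1/4})$. Then
$$(p(0),[G']_s)=(1+o(1))\,s^{\nu+1/2}.\tag{18}$$

Fix $K\in\mathcal S$ and test (3) on $(s,2s)$ with $[K]_s$. By (15) we may replace $B$ by $\bar B$ at the cost of an error $O(s)$. This gives
$$(p(2s)-p(s),[K]_s)=-\int_s^{2s}\big(p(t),\operatorname{div}(\bar BD[K]_s)\big)\,dt+O(s).$$
The left side is $o(s^{\nu+1/2})$. Put $\sigma_\tau(y)=\sigma(y/\sqrt\tau)$. For $s\le t\le2s$,
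$$\operatorname{div}(\bar BD[K]_s)=s^{-1}[(\sigma_{t/s}K')']_s+R_{s,t},\qquad|R_{s,t}|_1\le C.$$
Since $p$ is bounded, $R_{s,t}$ contributes $O(s)$, which is $o(s^{\nu+1/2})$. Replacing $p(t)$ by $p(0)$ in the main term also costs $o(s^{\nu+1/2})$. With $\bar\sigma=\int_1^2\sigma_\tau\,d\tau$ we conclude that
$$(p(0),[(\bar\sigma K')']_s)=o(s^{\nu+1/2})\quad\text{for every }K\in\mathcal S.\tag{19}$$

Given $\lambda>1$, choose $\kappa$ so that $(G(y)-\kappa G(y/\lambda))/\bar\sigma(y)$ has integral zero. This function is then $K'$ for some $K\in\mathcal S$. Since $G\ge0$ and $\theta\le\bar\sigma\le\Lambda$, we have $0<\kappa\le\Lambda/(\theta\lambda)$. Moreover,
$$[(\bar\sigma K')']_s=[G']_s-\kappa\lambda^{-1}[G']_{\lambda^2s}.$$
Comparing (18) with (19) gives
$$1=\kappa\lambda^{2\nu}\le(\Lambda/\theta)\lambda^{2\nu-1}.$$
This is false for large $\lambda$, and (17) is proved.

*Step 4: conclusion.* Let $U(t,s)$ be the evolution operator of $h_t=\operatorname{div}(BDh)$. Since the nonlinear equation is autonomous,
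$$S_b'(S_sx_0)=U(b+s,s).$$
The matrix $B$ is smooth on $[b/2,2b]\times\bar Z$. So (F3) gives $\|U(b+s,s)-U(b,s)\|\le Cs$ for $s\le b/2$. As $U(b,s)^*\ell=p(s)$, we obtain
$$S_b'(S_sx_0)^*\ell-S_b'(x_0)^*\ell=p(s)-p(0)+O(s)\quad\text{in }H.$$
Now (14) follows from (17). The last assertion follows from (14) and the bound $|S_sx_0-x_0|_2\le Cs^{3/4}$ in (7). *Q.E.D.*

If $a$ is affine, then $S_b$ is linear. In every other case we have the following.

**THEOREM 4.4** *Let H(a)₁ hold and let $a$ be nonaffine. There is $\beta\in(0,1)$, depending only on $a$, such that for every $Z$ and every $b>0$ the points at which $S_b'$ is $\beta$-Hölder form a set of first category in $H$. In particular, on no ball of $H$ is $S_b$ of class $C^{1,\beta}$, $C^{1,1}$ or $C^2$.*

*Proof* Take the front of Proposition 4.2 and choose $\beta$ with $(1+4\nu)/3<\beta<1$. Since $S_b'$ is bounded, the set in question is the union over $k\in\mathbb N$ of the sets
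$$\{x_0:\ \|S_b'(\tilde x_0)-S_b'(x_0)\|\le k|\tilde x_0-x_0|_2^\beta\ \text{ for all }\tilde x_0\in H\}.$$
These sets are closed by Theorem 3.1. By Proposition 4.3 they do not meet the dense set $\mathcal D$, so they are nowhere dense. *Q.E.D.*

The exponent in Theorem 3.4 cannot be raised.

**THEOREM 4.5** *For every $N\ge1$ and $\beta>1/3$ there is an $a$ satisfying H(a)₁, for suitable $\theta$ and $\Lambda$, with the following property. For every $Z$ and $b$, the points of $\mathcal K$ at which $S_b'$ is not $\beta$-Hölder are dense in $H$.*

*Proof* We prescribe the front first. Given $\delta\in(0,1)$, choose a smooth $\sigma:\mathbb R\to[\delta^2,1]$ with $\sigma=\delta^2$ for $|y|\le\delta$ and $\sigma=1$ for $|y|\ge2\delta$. Set
$$E(y)=\exp\Big(-\int_0^y\frac{s\,ds}{2\sigma(s)}\Big),\qquad V(y)=\int_0^y\frac E\sigma\,ds.$$
Then $e^{-1-y^2/4}\le E\le e^{-y^2/4}$.

Define $g'=\sigma\circ V^{-1}$ on the bounded interval $V(\mathbb R)$, and $g'=1$ elsewhere. This function is smooth and equals $1$ outside a compact set. The map
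$$a(\xi)=(\xi_1,\dots,\xi_{N-1},g(\xi_N))$$
satisfies H(a)₁, and $(V,E)$ is a front of $a$ with $\xi=0$ and $n=e_N$.

For $K=e^{-y^2/4}$ the numerator in (10) is at most $e\sqrt\pi$ and the denominator is at least $1/\delta$. Hence $\nu\le e\sqrt\pi\,\delta$. For small $\delta$ we have $\nu<1/2$ and $(1+4\nu)/3<\beta$, so Proposition 4.3 applies. *Q.E.D.*

*Remarks*

(1) Under H(a)₁, the operator $A(x)=-\operatorname{div}a(Dx)$ is Fréchet differentiable from $X$ into $X^*$ only if $a$ is affine. Indeed, let $Dx=\xi$ near $z_0$, and let $h_r=r\phi((z-z_0)/r)$ with $0\ne\phi\in C_c^\infty(\mathbb R^N)$. By scaling, the quotient
$$\|A(x+h_r)-A(x)-A'(x)h_r\|_{X^*}/\|h_r\|_X$$
stays away from zero as $r\downarrow0$, unless $\operatorname{div}a(\xi+D\phi)=\operatorname{div}(a'(\xi)D\phi)$. If this identity holds for all $\phi$, the symmetric part of $a'$ is constant. Then $a$ is affine, as in Proposition 4.2.

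(2) The integrand on the right of (13) vanishes identically for $g'(s)=(c_1+c_2s)^{-2}$. This is the linearizable diffusion equation of Bluman and Kumei [3]. For $c_2\ne0$ it is not uniformly parabolic on the whole line.

(3) We have not determined the exact Hölder exponent of $S_b'$ for a given $a$. Nor do we know whether Theorem 3.4 holds at every point of $H$.

## 5. AN EXAMPLE

We apply the results to the recovery of an unknown initial state from a terminal observation $x_d\in H$. Let $C_1\subseteq H$ be closed and convex, and let $\mu\ge0$. Consider
$$\left\{\begin{array}{l}J(x_0)=\frac12|x(b)-x_d|_2^2+\frac\mu2|x_0|_2^2\to\inf\\[3pt]\text{s.t. }x_t=\operatorname{div}a(Dx)\text{ in }Q,\quad x|_\Gamma=0,\quad x(0)=x_0\in C_1.\end{array}\right\}\tag{20}$$
We regard $J$ as a function on all of $H$. One may take, for instance, the real analytic field $a(\xi)=\xi+\xi/\sqrt{1+|\xi|^2}$.

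**THEOREM 5.1** *Let H(a)₁ hold.*

(a) *$J$ is Fréchet differentiable, with $\nabla J(x_0)=p(0)+\mu x_0$, where $p$ solves (3) with $\ell=x(b)-x_d$. Every solution of (20) satisfies*
$$(p(0)+\mu x_0,\ c-x_0)\ge0\quad\text{for all }c\in C_1.$$

(b) *$\nabla J$ is $\alpha$-Hölder on bounded sets, and is $1/3$-Hölder at every point of $\mathcal K$.*

(c) *If $a$ is not affine, there is $\beta<1$ such that, for all $x_d$ outside a countable union of closed affine hyperplanes of $H$, the gradient $\nabla J$ is $\beta$-Hölder on no ball.*

*Proof* Parts (a) and (b) follow from Theorems 3.1 and 3.4, the chain rule and the convexity of $C_1$.

For (c), take $\nu$, $\beta$ and $\mathcal D$ as in the proof of Theorem 4.4. For each $x_0\in\mathcal D$, with its vector $h_*$, exclude the hyperplane $\{x_d:(S_bx_0-x_d,h_*)=0\}$. Let $x_d$ be any remaining target, let $x_0\in\mathcal D$ and put $\ell=S_bx_0-x_d$. Since $S_b$ is a contraction, (7) gives
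$$\nabla J(S_sx_0)-\nabla J(x_0)=\big(S_b'(S_sx_0)-S_b'(x_0)\big)^*\ell+O(s^{3/4}).$$
The error is $o(s^{\nu+1/4})$ because $\nu<1/2$. By (14) and (7), $\nabla J$ is not $\beta$-Hölder at $x_0$. Since $\mathcal D$ is dense, (c) follows. *Q.E.D.*

So the first order minimum principle holds for (20). But for every nonaffine $a$ satisfying H(a)₁ and a generic target, there is no ball of $L^2$ on which the cost has a Lipschitz gradient or is twice Fréchet differentiable.
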